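# Low tubal rank tensor recovery with an unknown transform. A threshold for scanning patterns in the Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the completion of an $n\times n\times m$ tensor from some of its tubes, when it has tubal rank $r$ with respect to an unknown invertible transform. The observations are noiseless and the transformed slices have independent Gaussian factors. The governing parameter is $s=\|BB^\top\|_F$, where $B$ is the 0–1 sampling pattern. Consider any deterministic pattern with at most $4\sqrt s$ samples in each row and column. If $s\ge rm\,\mathrm{polylog}\,n$, this pattern and $r(n+m)\,\mathrm{polylog}\,n$ random tubes give the tensor and the transform exactly, in polynomial time, with high probability. Conversely, for complex data, a random unitary transform and large $m$, no low-degree polynomial predicts a missing tube from such a pattern when $s\ll rm$. For uniform sampling, our upper and lower bounds meet, up to logarithms, at $rn+\min\{rm\sqrt n,\,n\sqrt{rm}\}$ tubes. Up to logarithms again, $rn+m$ tubes suffice with unlimited computation, and $r(n+m)$ suffice in polynomial time if one small window is scanned densely.

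*Keywords:* Tensor completion, tubal rank, transform learning, block term decomposition, low-degree polynomials

## 1. Introduction

Many instruments acquire a third-order tensor one tube at a time. In optical coherence tomography (OCT), for instance, each position of the light spot yields a whole depth profile. Assoweh, Chrétien and Tamadazte [1] proposed to visit only some positions and to recover the others under a low tubal rank assumption. They analysed the Burer–Monteiro factorisation of this problem along the lines of [8], and pointed out that the scanner can follow any prescribed protocol.

The tubal rank of [14] is the largest rank of a slice after a Fourier transform along the tubes. Nothing in the acquisition singles out the Fourier transform: every invertible transform defines a tubal rank [13], and every one commutes with the sampling of tubes. In practice, transforms are often fitted to the data [17], [22]. The exact completion theorems, however, assume that the transform is given [22], [28]. Sampling tubes then amounts to $m$ separate matrix completion problems, and about $rn$ tubes suffice.

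With an unknown transform, the problem becomes a block term decomposition with missing fibers, and the closest earlier work lies there. Sørensen and De Lathauwer [23] treat $r=1$ by algebraic methods. Zhang et al. [26] prove identifiability for general $r$; their conditions for systematic sampling require a fully observed block whose side lengths add up to more than $rm$. For fully observed generic tensors, Johnston, Lovitz and Vijayaraghavan [12] handle $m\le c_rn^2$ in time $n^{O(r)}$, where $c_r$ decays factorially.

This paper asks how many tubes an efficient method needs, and where they should be placed. For Gaussian factors and balanced patterns, we give an algorithm whose running-time exponent does not depend on $r$. Over the complex numbers, we also give a matching lower bound for low-degree polynomial estimators. To our knowledge, both results are new.

### 1.1. The Tensor Completion Problem

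Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The tube of $\mathcal M\in\mathbb F^{n\times n\times m}$ at position $e=(i,j)$ is

$$y_e=La_e,\qquad a_e=(A^1_e,\dots,A^m_e)^\top,\qquad \operatorname{rank}A^k\le r, \tag{1}$$

where $L\in GL_m(\mathbb F)$ is unknown and $r$ is known. We observe $y_e$ for $e$ in a *pattern* $\Omega\subset[n]^2$. In the *Gaussian model*,

$$A^k=r^{-1/2}\,U^k(V^k)^*,\qquad U^k,V^k\in\mathbb F^{n\times r}, \tag{2}$$

and all entries of the factors are independent standard Gaussians over $\mathbb F$. Since $L$ may be arbitrarily ill conditioned, the slices may have arbitrary scales. Throughout, $r<n$, $m\le n^2$ and

$$R=rm.$$

### 1.2. Plan of the paper

Sections 2 and 3 collect notation and tools. Section 4 states the results and the algorithm, and Section 5 applies them to scanning protocols. Section 6 discusses what remains open. The main proofs are in Section 7.

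## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator (or Euclidean), Frobenius, nuclear and entrywise maximum norms. Inner products are linear in the first argument. The matrices $E_e$ form the standard basis, and $P_\Omega$ sets the entries outside $\Omega$ to zero. A *Bernoulli pattern* of rate $p$ contains each position independently with probability $p$, independently of everything else.

The letter $C$ denotes absolute constants, and $n$ exceeds an absolute constant. We write $x\lesssim y$ for $x\le y\log^Cn$. For a random variable, $X\prec x$ means that $(\mathbb E|X|^t)^{1/t}\le(t\log n)^Cx$ for all $t\ge2$. This relation is stable under products, and it implies $|X|\lesssim x$ with probability at least $1-n^{-30}$.

### 2.2. Gaussian matrix chaos

The *Wick ordering* of a monomial in centred Gaussian variables is a sum over all partial pairings of its factors, in which each pair is replaced by minus its expected product. We denote it by $:\!\cdot\!:$ for the entries of the factors in (2). We write $[\![\cdot]\!]$ for the same operation on polynomials in the coordinates of the tubes, computed *as if* these coordinates were independent standard Gaussians.

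Let $(C_{\alpha_1\dots\alpha_q})$ be a family of real matrices. A *flattening* is the matrix obtained by attaching each index $\alpha_t$ either to the left matrix index or to the right one.

**Lemma 1.** *Let $q\le8$, let the $g_\alpha$ be independent standard Gaussians, and let all dimensions be at most $n^C$. If every flattening has operator norm at most $\sigma$, then*

$$\Big\|\sum_\alpha :\!g_{\alpha_1}\cdots g_{\alpha_q}\!:\,C_{\alpha_1\dots\alpha_q}\Big\|\prec\sigma .$$

*Over $\mathbb C$, the factors in any fixed set of places may be conjugated.*

This is the iterated noncommutative Khintchine inequality ([10], [3, Theorem 2.4]), combined with decoupling and moment equivalence for Gaussian chaos [5, Chapters 3–4]. The complex case follows by separating real and imaginary parts.

## 3. Background on patterns and diagrams

### 3.1. Closed walks

Let $B$ be the indicator matrix of $\Omega$, and let $\Delta(\Omega)$ be its largest row or column sum. Set

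$$s(\Omega)=\|BB^\top\|_F .$$

Then $s(\Omega)^2$ counts the *closed walks* $(i,j,i',j')$, meaning the quadruples for which

$$e_1=(i,j),\quad e_2=(i,j'),\quad e_3=(i',j'),\quad e_4=(i',j) \tag{3}$$

all lie in $\Omega$. The coincidences $i=i'$ and $j=j'$ are allowed. We call $i,j,i',j'$ the four *corners*. We have $s(\Omega)\le|\Omega|$. Moreover $\sqrt s$ is the Schatten 4-norm of $B$, so it is subadditive under unions.

**Definition 1.** *A pattern is* balanced *if $\Delta(\Omega)^2\le16\,s(\Omega)$.*

A pattern in a $b\times b$ window satisfies $s\ge\|B\|^2\ge|\Omega|^2/b^2$. It is therefore balanced whenever $\Delta$ is at most four times the average degree $|\Omega|/b$.

Consider a Bernoulli pattern with $d=pn\ge\log^2n$. By Chernoff's bound, with probability at least $1-n^{-10}$, all degrees lie in $[d/2,2d]$ and two distinct rows share at most $C(d^2/n+\log n)$ columns. The pattern is then balanced. Summing the squared entries of $BB^\top$, we also get

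$$\tfrac16\big(d\sqrt n+d^2\big)\le s(\Omega)\le C\big(d\sqrt{n\log n}+d^2\big). \tag{4}$$

### 3.2. Diagrams

Consider a product of entries $A^k_e$, some of them conjugated, and call its factors *slots*. The slot

$$A^k_{ij}=r^{-1/2}\sum_{\alpha\le r}U^k_{i\alpha}\overline{V^k_{j\alpha}}$$

has a label $(k,\alpha)$ and two *ends*, located at row $i$ and at column $j$.

Wick's theorem expands the product as a sum over *diagrams*, that is, partial pairings of the ends. Two ends may be paired only if they have the same location and, over $\mathbb C$, exactly one of their slots is conjugated. Pairing forces the labels to agree. The unpaired, or *free*, ends are multiplied under $:\!\cdot\!:$.

The pairs link the slots into *chains*, each with a single label. An open chain has two free ends. A closed chain has an even number $2\ell$ of slots, and contributes $r^{1-\ell}$ when their indices $k$ agree. For $\ell=1$, this is exactly the covariance used in $[\![\cdot]\!]$. Inclusion–exclusion therefore gives the following rule.

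**(D)** *The operation $[\![\cdot]\!]$ deletes exactly the diagrams having a closed chain of two slots, both inside the brackets.*

## 4. Main results

We first record what is possible without computational constraints. Let $\rho=r(2n-r)$.

**Proposition 1.** *If $|\Omega|\ge\rho+m$, then for almost all slices of rank $r$ and every invertible $L$, the observed tubes determine $L$ up to the order and scale of its columns. If $|\Omega|+2\le\rho+m\le n^2$, then almost every tensor (1) has infinitely many completions of the form (1).*

*Proof.* See 7.1. □

The unknown transform thus adds only about $m$ tubes to the information-theoretic cost. The next two theorems describe the computational cost. As usual in exact completion, "polynomial time" allows exact arithmetic, singular value decompositions and semidefinite programs of polynomial size.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Consider the Gaussian model over $\mathbb R$ or $\mathbb C$, with any invertible $L$. Let $\Omega_0$ be any fixed balanced pattern, let $\Omega_1$ be a Bernoulli pattern of rate $p$, and assume that*

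$$s(\Omega_0)\ge R\log^{C_0}n,\qquad pn^2\ge r(n+m)\log^{C_0}n .$$

*Then, with probability at least $1-n^{-5}$, a randomised polynomial-time algorithm recovers $\mathcal M$ exactly from its tubes on $\Omega_0\cup\Omega_1$. It also recovers $L$ up to the order and scale of its columns.*

*Proof.* See 7.2. □

**Theorem 4.2.** *Consider the Gaussian model over $\mathbb C$, with $L$ an independent Haar unitary matrix. Let $\Omega$ be any fixed pattern, let $e_0\notin\Omega$ and let $D\ge1$ be an integer. Let $f$ be a $\mathbb C^m$-valued polynomial of degree at most $2D+1$ in the real and imaginary parts of the observed tubes. Then*

$$\frac{\mathbb E\|f-y_{e_0}\|^2}{\mathbb E\|y_{e_0}\|^2}\ \ge\ 1-CD^5\Big(\frac{s(\Omega)}R+\frac{\Delta(\Omega)^2}{rR}+\frac1m\Big). \tag{5}$$

*Proof.* See 7.3. □

We call the left side of (5) the *relative error*. The estimator $f=0$ has relative error $1$. Together, the two theorems place the threshold at $s\approx R$.

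**Corollary 4.3.** *Fix $0<\delta\le1/2$, assume that $m\ge n^\delta(\sqrt n+r)$ and $R\le n^{2-\delta}$, and let $n$ be large in terms of $\delta$. In the model of Theorem 4.2, observe a fixed balanced pattern $\Omega_0$ and a Bernoulli pattern $\Omega_1$ with $pn^2=r(n+m)\log^{C_0}n$.*

- *If $s(\Omega_0)\ge R\log^{C_0}n$, exact recovery succeeds in polynomial time with probability at least $1-n^{-5}$.*
- *With probability at least $1-n^{-10}$ over $\Omega_1$, every polynomial of degree at most $2D+1$ has relative error at least $1-CD^5\big(s(\Omega_0)/R+n^{-\delta/2}\big)$ on every missing tube.*

*Proof.* The first claim is Theorem 4.1. For the second, $\Omega_1$ is balanced and (4) gives

$$s(\Omega_1)/R\lesssim\frac{\sqrt n+r}m+\frac1{\sqrt n}+\frac R{n^2}\le3n^{-\delta}.$$

For the union, both $s$ and $\Delta^2$ are at most $32(s(\Omega_0)+s(\Omega_1))$. Now apply (5). □

**The algorithm.** For a pattern $\Omega'$ and tubes $x=(x_e)$, define the $m^2\times m^2$ matrix

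$$K(x)=\frac r\gamma\sum_{\text{closed walks of }\Omega'}\big[\!\big[(x_{e_1}\otimes x_{e_3})(x_{e_2}\otimes x_{e_4})^*\big]\!\big]. \tag{6}$$

Here $\gamma$ is a weighted count of the closed walks. A walk with zero, one or two coincidences has weight $1,1,2$ over $\mathbb C$, and $1,2,6$ over $\mathbb R$.

1. Split the rows, and also the columns, into three nearly equal groups. Choose a row group $I$ and a column group $J$ such that $\Omega'=\Omega_0\cap(I^c\times J^c)$ has $s(\Omega')\ge s(\Omega_0)/3$. This is possible because every closed walk survives at least one of the nine choices.
2. Compute $\hat\Sigma=|\Omega'|^{-1}\sum_{e\in\Omega'}y_ey_e^*$, and set $z_e=\hat\Sigma^{-1/2}y_e$ for all observed $e$.
3. Extract vectors $\hat w_1,\dots,\hat w_m$ from $K(z)$ by Lemma 5.
4. On a square block of side $\lfloor n/3\rfloor$ in $I\times J$, solve for each $k$
$$\min_{Z,x}\|Z\|_*\quad\text{s.t.}\quad x^\top\hat w_k=1,\quad Z_e=x^\top z_e\ \text{ for all } e\in\Omega_1\text{ in the block}. \tag{7}$$
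5. Use the $m$ rows $x^\top\hat\Sigma^{-1/2}$ as the transform. Complete each transformed slice from $\Omega_1$ by nuclear norm minimisation, and transform back.

Several ingredients are borrowed. Whitening followed by fourth cumulants is classical in independent component analysis [4], whose computational threshold is studied in [2]. The arrangement of indices in (6) is that of the $2\times2$ minors in [12], [23]. Step 3 adapts [16], [19]. Step 4 is a nuclear norm analogue of [6], [24], and we analyse it by the golfing scheme of [9], [18].

## 5. Application to scanning protocols

### 5.1. Uniform sampling

This is the protocol of [1]. Put $N^\star=\min\{R\sqrt n,\ n\sqrt R\}$.

**Corollary 5.1.** *In the Gaussian model, let $\Omega$ be a Bernoulli pattern with $N=pn^2$. Each of the following holds with probability at least $1-n^{-4}$.*

1. *If $N\ge rn\log^Cn+4m$, an estimator with unlimited computation recovers $\mathcal M$ exactly.*
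2. *If $N\ge(rn+N^\star)\log^Cn$, a polynomial-time algorithm recovers $\mathcal M$ exactly.*
3. *In the model of Theorem 4.2, if $rn\log^2n\le N\le N^\star$, every polynomial of degree at most $2D+1$ has relative error at least $1-CD^5\sqrt{\log n}\,N/N^\star$ on every missing tube.*

*Proof.* In the first case, $|\Omega|\ge\rho+m$ by Chernoff's bound. Proposition 1 gives the transform, and Lemma 6, applied to one slice at a time, gives the tensor.

In the second case, use auxiliary randomness to write $\Omega$ as the union of two independent Bernoulli patterns of equal rate at least $p/2$. The inequality $N^\star\le n^2$ forces $N^\star\ge R$. Together with (4), this verifies the hypotheses of Theorem 4.1.

The third claim follows from (4) and (5), since $1/m\le N/(nR)\le N/N^\star$. □

Up to logarithms, the unknown transform therefore costs nothing when $m\le\sqrt n$. For a cube, $m=n$, it raises the threshold from $rn$ to $\sqrt r\,n^{3/2}$.

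### 5.2. Designed patterns

A fully scanned $b\times b$ window is balanced and has $s=b^2=|\Omega|$, the largest value possible for its size. Taking $b^2\approx R\log^{C_0}n$ in Theorem 4.1 gives exact recovery from $O(r(n+m)\log^{C_0}n)$ tubes, provided that the grid contains that many. By Proposition 1, this is optimal up to logarithms when $m=O(n)$.

For a cube of bounded tubal rank, Corollaries 4.3 and 5.1 give the following thresholds, up to logarithms and for polylogarithmic degree.

| Pattern | $s$ | Tubes at the threshold |
|---|---|---|
| Uniform, $d$ samples per row | $d\sqrt n+d^2$ | $n^{3/2}$ |
| $d$ adjacent cyclic diagonals, plus $\Omega_1$ | $\sqrt{nd^3}$ | $n^{4/3}$ |
| One $b\times b$ window, plus $\Omega_1$ | $b^2$ | $n$ |

## 6. Conclusion and Perspectives

In the Gaussian model, the value of a balanced pattern for learning the transform is measured by its number of closed walks of length four. Uniform sampling nearly minimises this number, and a dense calibration window maximises it.

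Our results assume noiseless data and independent slices of equal rank. In particular, they do not cover the conjugate pairs of Fourier slices of a real tensor. The exponents are not optimised, and we report no experiments. Theorem 4.2 concerns polynomial estimators. For general algorithms it is evidence of hardness only, and such evidence can fail [11]. Natural next steps are to allow noise and to analyse a Burer–Monteiro objective in which the transform is also a variable.

## 7. Proofs of our results

### 7.1. Proof of Proposition 1

We use the generalised trisecant lemma ([7, Theorem 4.6.14]; see also [12, §1.1]). It states that if an irreducible complex cone $\mathcal X$ spans its ambient space and has codimension at least $m$, then the span of $m$ generic points of $\mathcal X$ meets $\mathcal X$ only in their multiples.

Take for $\mathcal X\subset\mathbb C^\Omega$ the closure of $\{P_\Omega A:\operatorname{rank}A\le r\}$. It is irreducible, contains the coordinate vectors and has dimension at most $\rho$. So the lemma applies to the matrices $P_\Omega A^k$, which are linearly independent, for almost all slices. This includes almost all real slices, which are Zariski dense.

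If $L'a'_e=La_e$ on $\Omega$ for another tensor (1), then each $P_\Omega A'^k$ lies in $\mathcal X$ and in this span. Each row of $L'^{-1}L$ therefore has exactly one nonzero entry, which proves the first claim.

For the second claim, let $\phi$ map the $m\rho+m^2$ parameters to the tensor. By the first claim with $\Omega=[n]^2$, its generic fibres have dimension $m$. Its generic Jacobian rank is thus $m(\rho+m-1)$. The Jacobian rank of $P_\Omega\phi$ is at most $m|\Omega|$, which is smaller. By the constant rank theorem, the fibre of $P_\Omega\phi$ through a generic point contains a curve on which $\phi$ is not constant. □

### 7.2. Proof of Theorem 4.1

#### 7.2.1. Study of the quartic statistic

Here $s$ and $\Delta$ refer to $\Omega'$, so $\Delta^2\le48s$. Put $\epsilon=R/s\le3\log^{-C_0}n$, and note that $m\le s\le|\Omega'|$.

Consider a diagram without closed chains, summed over positions. It is a chaos as in Lemma 1, in which each free end is indexed by a location and a label $(k,\alpha)$. Each of its flattenings is the Kronecker product of a *location factor* and two factors for each chain:

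- The $\alpha$-factor has squared norm $r$ if the two free ends are on the same side, and $1$ otherwise.
- The $k$-factor has squared norm $m$ if the two free ends and the matrix indices of all slots of the chain are on the same side, and $1$ otherwise. We call the chain *heavy* in the first case.

**Lemma 2.** *For fixed weights $0\le c_e\le1$,*

$$\Big\|\sum_{e\in\Omega'}c_e(a_ea_e^*-I)\Big\|\prec\sqrt{|\Omega'|(m+\Delta)}.$$

*Proof.* We have $a_ea_e^*-I=[\![a_ea_e^*]\!]$. By (D), only diagrams with zero or one pair remain. In squared norm, the normalisation $r^{-2}$ absorbs the $\alpha$-factors.

With one pair, the only chain is not heavy, and the location factor has squared Frobenius norm at most $\Delta|\Omega'|$. With no pair and at most one heavy chain, the squared norm is at most $m|\Omega'|$. With two heavy chains, the location factor is diagonal with entries $c_e$, and the squared norm is at most $m^2\le m|\Omega'|$. Apply Lemma 1. □

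For a unitary matrix $W$ with columns $w_k$, let $\Pi_W=\sum_k(w_k\otimes w_k)(w_k\otimes w_k)^*$.

**Lemma 3.** *(Main)* $\ \|K(a)-\Pi_I\|\prec\epsilon^{1/4}$.

*Proof.* Sort the walks into four types, according to which of $i=i'$ and $j=j'$ hold. Each type has a fixed, bounded set of diagrams.

By (D), a surviving closed chain contains all four slots. Each such diagram contributes $r^{-1}\Pi_I$, and their number is the weight of the walk in $\gamma$. These terms add up to $\Pi_I$.

Now fix a type, a diagram with $q\ge1$ open chains, and a flattening. Let $o$ be the number of chains whose free ends are on the same side, and $h$ the number of heavy chains. Let $x_1$ and $x_2$ count the corners carrying a free end assigned to the left and to the right, respectively. Put $x=x_1+x_2$.

The location factor has nonnegative entries. Each of its row sums counts walks with $x_1$ prescribed corners. There are at most $s^2$ such walks if $x_1=0$, and at most $\Delta^{4-x_1}$ otherwise. The row sums are therefore at most $Cs^{2-x_1/2}$, and likewise the column sums are at most $Cs^{2-x_2/2}$. By the Schur test and $\gamma\ge s^2$, the squared norm of the flattening is at most

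$$C\,\frac{r^2}{s^4}\cdot r^{-4}\cdot r^om^h\cdot s^{4-x/2}=C\,r^{o-2}m^hs^{-x/2}. \tag{8}$$

There are $2q$ free ends and at most two at each corner, so $x\ge q\ge1$. Since $o\le q\le4$, we get $o-2\le o/2\le x/2$.

Slots 1 and 3 carry the left matrix index, and slots 2 and 4 carry the right one. By (3), each corner holds exactly one end of a left slot and one end of a right slot. The free ends of the heavy chains on a given side thus occupy distinct corners. Hence $h\le x/2$.

It follows that (8) is at most $C(rm/s)^{x/2}\le C\epsilon^{1/2}$. Apply Lemma 1. □

Let $S=|\Omega'|^{-1}\sum_{e\in\Omega'}a_ea_e^*$ and $\Gamma=\hat\Sigma^{-1/2}L$. Then $z_e=\Gamma a_e$ and $\Gamma S\Gamma^*=I$, so $W=\Gamma S^{1/2}$ is unitary.

**Lemma 4.** *With probability at least $1-n^{-10}$,*

$$\|S-I\|+\|K(z)-\Pi_W\|\lesssim\epsilon^{1/4}.$$

*Proof.* Put $E=S-I$. By Lemma 2,

$$\|E\|^2\prec\frac{m+\Delta}{|\Omega'|}\le C\epsilon^{1/2}.$$

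In particular $\hat\Sigma$ is invertible with the required probability. We have $K(z)=(\Gamma\otimes\Gamma)K_S(a)(\Gamma\otimes\Gamma)^*$, where $K_S$ is defined as in (6) but with covariance $S$ for each tube in the Wick ordering.

If two positions in (3) coincide, so do the other two. Hence $K_S(a)-K(a)$ is $r/\gamma$ times a signed sum of boundedly many terms. Each term is a tensor product of $E$ with $\sum_ec_e(a_ea_e^*-I)$ or with $(\sum_ec_e)E$.

For the slot pairings $(12)(34)$ and $(14)(23)$, we have $c_e\le\Delta$, and the norm of the term is the product of the two norms. The pairing $(13)(24)$ occurs only over $\mathbb R$. It has $c_e=1$, and the norm of the term is a product of Frobenius norms, hence at most $m$ times the product of the operator norms. By Lemma 2,

$$\|K_S(a)-K(a)\|\prec\frac{r(m+\Delta)^2}{s^2}\le C\epsilon .$$

We conclude with Lemma 3 and $\Gamma=WS^{-1/2}$. □

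#### 7.2.2. Rounding

**Lemma 5.** *Let $\varepsilon$ be smaller than an absolute constant, and let $\|K-\Pi_W\|\le\varepsilon$. Given $K$ and $\varepsilon$, a randomised polynomial-time algorithm finds vectors $\hat w_1,\dots,\hat w_m$ such that, with probability at least $1-n^{-10}$ and after reordering, each $\hat w_k$ is within $C\varepsilon$ of a unimodular multiple of $w_k$.*

*Proof.* Identify $x\otimes y$ with $xy^\top$, and put $P_k=w_kw_k^\top$. By semidefinite programming, find a linear map $\Phi$ on $m\times m$ matrices with

$$\|\Phi-K\|\le\varepsilon,\qquad\sum_{u\in[m]^2}\Phi(E_u)\Phi(E_u)^*\preceq I,\qquad\sum_{u\in[m]^2}\Phi(E_u)^*\Phi(E_u)\preceq I .$$

The map $\Pi_W$ is feasible, and every solution satisfies $\|\Phi-\Pi_W\|\le2\varepsilon$.

Let $G$ be a standard Gaussian matrix. The constraints give $\mathbb E\|\Phi(G)\|\le\sigma:=C\sqrt{\log2m}$ by [25]. Fix $k$ and write $G=gP_k+G'$, with $G'$ orthogonal to $P_k$ and independent of $g$. By Jensen's inequality, $\mathbb E\|\Phi(G')\|\le\sigma$.

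With probability at least $(2m)^{-C}$, both $\|\Phi(G')\|\le2\sigma$ and $|g|\ge200\sigma$ hold. Then $\|\Phi(G)/g-P_k\|\le0.02$, so a top left singular vector $x$ of $\Phi(G)$ satisfies $|w_k^*x|^2\ge0.92$.

For every unit vector $x$,

$$\Big\|\Phi(xx^\top)-\sum_l(w_l^*x)^2P_l\Big\|\le2\varepsilon .$$

Retain $x$ if $\|\Phi(xx^\top)\|\ge0.9$. The vector just described is retained. Conversely, every retained vector has $|w_l^*x|^2\ge0.89$ for some $l$. By Wedin's perturbation theorem, the top left singular vector of $\Phi(xx^\top)$ is then within $C\varepsilon$ of a unimodular multiple of $w_l$. Record that vector.

After $n^C$ independent trials, every $k$ is represented with the stated probability. Return a maximal family of recorded vectors whose pairwise inner products have modulus below $1/2$. □

#### 7.2.3. From approximate to exact recovery

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $A^1,\dots,A^m$ be $b\times b$ slices as in (2), with $n/4\le b\le n$. Let $\Omega$ be a Bernoulli pattern in $[b]^2$ with $pn^2\ge r(n+m)\log^{C_1}n$. Fix $\beta=(\beta_2,\dots,\beta_m)$ with $\|\beta\|\le\log^{-C_1}n$. With probability at least $1-n^{-10}$, the unique solution of*

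$$\min_{Z,h}\|Z\|_*\quad\text{s.t.}\quad P_\Omega\Big(Z-\sum_lh_lA^l\Big)=0,\qquad h_1+\sum_{l\ge2}\beta_lh_l=1$$

*is $Z=A^1$, $h=(1,0,\dots,0)$. The case $m=1$ is ordinary matrix completion.*

*Proof.* Put $\delta=r(n+m)/(pn^2)\le\log^{-C_1}n$. Since $p\le1$, both $r/n$ and $R/n^2$ are at most $\delta$. The exponents hidden in $\lesssim$ do not depend on $C_1$. They are chosen so that the exceptional events below have total probability at most $n^{-10}$.

*Step 1: an incoherent subspace.* Let $A^1=X\Sigma Y^*$ be a compact SVD, and put $Q=XY^*$. By unitary invariance, $Q$ is distributed as if $X$ and $Y$ were independent Haar isometries. We may therefore fix $A^1$ such that the rows of $X$ and $Y$ have squared norm $\lesssim r/n$, and

$$\|Q\|_\infty\lesssim\sqrt r/n,\qquad\|A^1\|_*\lesssim n\sqrt r .$$

Let $\mathcal T$ be the tangent space at $A^1$, so that $P_{\mathcal T^\perp}Z=(I-XX^*)Z(I-YY^*)$.

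For $l\ge2$, put $\tilde A^l=P_{\mathcal T^\perp}A^l$. In suitable bases, these are independent slices of the form (2) and of size $b-r$. The standard bounds on the singular values of their Gaussian factors give $\|\tilde A^l\|\le Cn/\sqrt r$ and $\|\tilde A^l\|_F\ge n/C$.

For a fixed matrix $Z$, we have $\mathbb E|\langle\tilde A^l,Z\rangle|^2\le\|Z\|_F^2$. Let $P_{-l}$ be the projector onto the span of the other $\tilde A^{l'}$. It is independent of $\tilde A^l$, so moment equivalence for Gaussian chaos gives

$$\|P_{-l}\tilde A^l\|_F\lesssim\sqrt m,\qquad\|\tilde A^l\|_\infty+\|(I-P_{-l})\tilde A^l\|_\infty\lesssim1 .$$

The $\tilde A^l$ are thus linearly independent. Their span $\mathcal N$ has the dual basis

$$\Xi^l=\frac{(I-P_{-l})\tilde A^l}{\|(I-P_{-l})\tilde A^l\|_F^2},\qquad\|\Xi^l\|_\infty\lesssim\frac1{n^2},\qquad\|\Xi^l\|\lesssim\frac1{n\sqrt r}, \tag{9}$$

where the last bound uses $\sqrt m\le n/\sqrt r$.

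For a subspace $\mathcal U$, write $\theta_{\mathcal U}=\max_e\|P_{\mathcal U}E_e\|_F^2$. Since $P_{\mathcal N}Z=\sum_l\langle Z,\Xi^l\rangle\tilde A^l$, we have $\theta_{\mathcal N}\lesssim m/n^2$. The space $\mathcal S=\mathcal T\oplus\mathcal N$ contains every $A^l$ and satisfies $\theta_{\mathcal S}\lesssim(rn+m)/n^2$.

*Step 2: a certificate for full observation.* Set

$$c_l=\beta_l\|A^1\|_*-\langle A^l,Q\rangle,\qquad\Lambda_0=Q+\sum_{l\ge2}\bar c_l\,\Xi^l .$$

Then $\Lambda_0\in\mathcal S$, $P_{\mathcal T}\Lambda_0=Q$ and $\langle A^l,\Lambda_0\rangle=\beta_l\|A^1\|_*$ for $l\ge2$. Moreover $\|c\|\lesssim\|\beta\|n\sqrt r+\sqrt{rm}$.

The vector $c$ depends only on the matrices $X^*U^l$ and $Y^*V^l$, so it is independent of the $\tilde A^l$. Multiplying the $\tilde A^l$ by independent random signs preserves their law and the events of Step 1. It multiplies the $\Xi^l$ by the same signs. The scalar and matrix bounds for Rademacher series [25], together with (9), therefore give

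$$\|\Lambda_0\|_\infty\lesssim\sqrt r/n,\qquad\|\Lambda_0-Q\|\lesssim\|\beta\|+\sqrt\delta . \tag{10}$$

*Step 3: moving the certificate onto $\Omega$.* Write $\Omega$ as a union of $t_0=\lceil10\log_2n\rceil$ independent Bernoulli patterns $\Omega^t$ of rate $q\ge p/t_0$. Put $\mathcal R_t=q^{-1}P_{\Omega^t}$. For fixed $Z$ and $\mathcal U\in\{\mathcal S,\mathcal N\}$, the scalar and matrix Bernstein inequalities give

$$\|P_{\mathcal U}(I-\mathcal R_t)Z\|_\infty\lesssim\sqrt{\theta_{\mathcal U}/q}\,\|Z\|_\infty,\qquad\|(I-\mathcal R_t)Z\|\lesssim\sqrt{n/q}\,\|Z\|_\infty, \tag{11}$$

$$\|P_{\mathcal S}(I-p^{-1}P_\Omega)P_{\mathcal S}\|\le1/2. \tag{12}$$

Indeed, the three variance parameters are at most $\theta_{\mathcal U}\|Z\|_\infty^2/q$, $n\|Z\|_\infty^2/q$ and $\theta_{\mathcal S}/p$. The summands are bounded by $\theta_{\mathcal U}\|Z\|_\infty/q$, $\|Z\|_\infty/q$ and $\theta_{\mathcal S}/p$, and we have $\theta_{\mathcal S}/q\lesssim\delta$.

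Define

$$Z_0=\Lambda_0,\qquad Z_t=P_{\mathcal S}(I-\mathcal R_t)Z_{t-1},\qquad\Lambda'=\sum_{t=1}^{t_0}\mathcal R_tZ_{t-1}.$$

Since $Z_{t-1}$ is independent of $\Omega^t$, (11) gives $\|Z_t\|_\infty\le2^{-t}\|\Lambda_0\|_\infty$. We have $P_{\mathcal S}\Lambda'=\Lambda_0-Z_{t_0}$ and

$$P_{\mathcal T^\perp}\Lambda'=(\Lambda_0-Q)+\sum_{t=1}^{t_0}P_{\mathcal T^\perp}(\mathcal R_t-I)Z_{t-1}+\sum_{t=1}^{t_0-1}P_{\mathcal N}(I-\mathcal R_t)Z_{t-1}.$$

By (10) and (11), the first sum has norm $\lesssim\sqrt{r/(pn)}\le\sqrt\delta$. Using $\|\cdot\|\le n\|\cdot\|_\infty$, the second sum has norm $\lesssim\sqrt{rm/(pn^2)}\le\sqrt\delta$.

By (12), there is $\Lambda''$ supported on $\Omega$ with $P_{\mathcal S}\Lambda''=Z_{t_0}$ and $\|\Lambda''\|_F\le\sqrt{2/p}\,\|Z_{t_0}\|_F\le1/n$. For $C_1$ large enough, $\Lambda=\Lambda'+\Lambda''$ therefore satisfies

$$P_\Omega\Lambda=\Lambda,\qquad P_{\mathcal S}\Lambda=\Lambda_0,\qquad\|P_{\mathcal T^\perp}\Lambda\|\le1/2 .$$

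*Step 4: uniqueness.* For every feasible $(Z,h)$, we have $\langle Z,\Lambda\rangle=\sum_lh_l\langle A^l,\Lambda_0\rangle=\|A^1\|_*$. Hence

$$\|Z\|_*\ge\operatorname{Re}\langle Z,Q\rangle+\|P_{\mathcal T^\perp}Z\|_*\ge\|A^1\|_*+\tfrac12\|P_{\mathcal T^\perp}Z\|_* .$$

A minimiser thus has $Z\in\mathcal T$. Then $Z-\sum_lh_lA^l$ lies in $\mathcal S$ and vanishes on $\Omega$, so it is zero by (12). Projecting onto $\mathcal T^\perp$ gives $h_l=0$ for $l\ge2$, and so $h_1=1$ and $Z=A^1$. □

#### 7.2.4. End of the proof

Take $\varepsilon=\log^{-C_1-1}n$. For $C_0$ large enough, the error in Lemma 4 is at most $\varepsilon$. Let $\mathbf e_k$ be the standard basis of $\mathbb F^m$. By Lemma 5,

$$\Gamma^{-1}\hat w_k=S^{1/2}W^*\hat w_k=\zeta_k(\mathbf e_k+\beta^k),$$

with $\zeta_k\ne0$, $\beta^k\perp\mathbf e_k$ and $\|\beta^k\|\le\log^{-C_1}n$.

These quantities are independent of $\Omega_1$ and of the slices restricted to $I\times J$. Condition on them. In the variables $\zeta_kZ$ and $h=\zeta_k\Gamma^\top x$, program (7) is the program of Lemma 6 with slice $k$ in first place. Its solution therefore satisfies

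$$x^\top\hat\Sigma^{-1/2}L=\zeta_k^{-1}\mathbf e_k^\top .$$

Step 4 of the algorithm thus yields every row of $L^{-1}$ up to a scalar. Lemma 6 with one slice and $b=n$ shows that Step 5 recovers each $\zeta_k^{-1}A^k$, and hence $\mathcal M$. The total failure probability is at most $(2m+2)n^{-10}\le n^{-5}$. □

### 7.3. Proof of Theorem 4.2

We work in the framework of [20]. We use invariance as in [15], and we bound the correlation through a dual variable as in [21]. Here the dual variable is built by inverting a formal power series attached to a single slice.

Put

$$\lambda=\frac sr+\frac{\Delta^2}{r^2}.$$

We may assume that $\Omega\neq\emptyset$ and that $D^5(1+\lambda)/m$ is below a small absolute constant, since (5) is otherwise trivial. In particular $D\le m-1$.

#### 7.3.1. Reduction to a generating series

Averaging $O^*f(Oy)$ over unitary matrices $O$ increases neither the degree nor the error. We may therefore assume that $f(Oy)=Of(y)$. The slices are exchangeable, so the relative error is then

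$$\mathbb E|f_1(a)-A^1_{e_0}|^2 . \tag{13}$$

By the first fundamental theorem of invariant theory [27], an equivariant polynomial map of degree at most $2D+1$ has the form $\sum_{e\in\Omega}y_e\,\pi_e$. Here each $\pi_e$ is a polynomial of degree at most $D$ in the inner products of the observed tubes. The operation $[\![\cdot]\!]$ preserves leading terms and commutes with the unitary action, so it is a bijection of this space. It also factorises over the slices.

Introduce formal variables $\tau=(\tau_{gg'})_{g,g'\in\Omega}$, and put $q_\tau(A)=\sum_{g,g'}\tau_{gg'}A_g\overline{A_{g'}}$. It follows that $f_1(a)$ is a linear combination of the coefficients of degree at most $D$ of the series

$$\varphi_e(\tau)=\big[\!\big[A^1_e\exp q_\tau(A^1)\big]\!\big]\prod_{k=2}^m\big[\!\big[\exp q_\tau(A^k)\big]\!\big],\qquad e\in\Omega. \tag{14}$$

From now on, all series are taken modulo terms of degree greater than $D$.

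For one slice $A$, let $\psi_{gg'}(A)$ be the term without pairs in the diagram expansion of $\overline{A_g}A_{g'}$. These variables are centred. They are also orthonormal. Indeed, in $\mathbb E\,\psi_{gg'}\overline{\psi_{uu'}}$, both ends of $\overline{A_g}$ must pair with $A_u$, and both ends of $A_{g'}$ with $\overline{A_{u'}}$.

For $e,g,g'\in\Omega$, define

$$F=\mathbb E[\![\exp q_\tau]\!],\qquad J_{gg'}=\mathbb E\,\psi_{gg'}[\![\exp q_\tau]\!],$$

$$H_{eg}=\mathbb E\,\overline{A_g}\,[\![A_e\exp q_\tau]\!],\qquad h_e=\mathbb E\,\overline{A_{e_0}}\,[\![A_e\exp q_\tau]\!].$$

Write each series as $P(\tau)=\sum_tP_t\tau^{\otimes t}$, with $P_t$ linear and not necessarily symmetric. Then

$$F_0=1,\qquad J_0=0,\qquad J_1=\mathrm{Id},\qquad H_0=I,\qquad h_0=0,$$

where the last identity uses $e_0\notin\Omega$.

#### 7.3.2. Bounds on the coefficients

We regard $H_t$ as a matrix from the index $g$ to all its other indices.

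**Lemma 7.** *Let $\kappa=16D^2\sqrt\lambda$. For $1\le t\le D$,*

$$\|F_t\|,\ \|H_t\|,\ \|h_t\|_F\le\kappa^t,\qquad\|J_t\|\le\kappa^{t-1}.$$

*Proof.* Each coefficient is $1/t!$ times a moment with $T$ conjugated and $T$ unconjugated slots. Call the slots outside $[\![\cdot]\!]$ *marked*, and let $\mu$ be their number. The pair $(T,\mu)$ equals $(t,0)$ for $F$, $(t+1,1)$ for $H$ and $h$, and $(t+1,2)$ for $J$.

In each case, the required norm is the operator norm of the matrix from the marked positions to the unmarked ones. For $h$, this matrix has the single column $e_0$.

The moment is a sum over at most $(T!)^2$ complete pairings. By (D), no closed chain consists of two unmarked slots. By the definition of $\psi$, no two marked slots are paired with each other.

Fix a pairing. Its matrix is a Kronecker product over the chains. A chain with $2\ell$ slots contributes $r^{1-\ell}$ times the indicator that its positions form a closed walk of length $2\ell$. The unmarked positions determine the marked ones, so the columns of this indicator have disjoint supports. Its squared norm is therefore the largest number of walks with prescribed marked positions.

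If the chain has no marked slot, then $\ell\ge2$, and its contribution to the squared norm is

$$r^{2-2\ell}\operatorname{tr}\big((BB^\top)^\ell\big)\le r^{-\ell}s^\ell\le\lambda^\ell .$$

If it has $\nu\ge1$ marked slots, these fix $2\nu$ of its $2\ell$ corners. Going around the chain, each remaining corner has at most $\Delta$ choices. The contribution is thus at most

$$r^{2-2\ell}\Delta^{2\ell-2\nu}\le\lambda^{\ell-\nu}.$$

Multiplying over the chains and summing over the pairings bounds the norm by

$$\frac{(T!)^2}{t!}\,\lambda^{(T-\mu)/2}\le(4D)^t\lambda^{(T-\mu)/2}.$$

This proves the first three bounds, and the last one for $t\ge2$. Finally, $J_1=\mathrm{Id}$. □

The series $\eta(\tau)=J(\tau)/F(\tau)$ starts with $\tau$, so it has a formal inverse $\tau(\eta)$. Define

$$c(\eta)=(H^{-1}h)\big(\tau(\eta)\big).$$

**Lemma 8.** *We have $c_0=0$, and the coefficients of $c$ can be chosen so that $\|c_t\|_F\le(16\kappa)^t$ for $1\le t\le D$.*

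*Proof.* Say that a scalar series in $x$ *majorises* a series if its coefficients bound the norms of the corresponding coefficients. Products and substitutions produce sums of tensor products and compositions of coefficients. Majorants can therefore be multiplied and substituted, using

$$\|P\otimes P'\|=\|P\|\|P'\|,\qquad\|PP'\|_F\le\|P\|_F\|P'\| .$$

By Lemma 7, $1/F$ is majorised by $(1-\kappa x)/(1-2\kappa x)$. Hence $\eta$ is majorised in operator norm by $x/(1-2\kappa x)$.

Multiplication by the degree-$t$ part of $H$ increases Frobenius norms by a factor of at most $\kappa^t$. The identity $H^{-1}h=h-(H-I)H^{-1}h$ then shows that $H^{-1}h$ is majorised in Frobenius norm by $\kappa x/(1-2\kappa x)$.

The inverse series solves $\tau=\eta-\sum_{t\ge2}\eta_t\tau^{\otimes t}$. By induction on the degree, it is majorised in operator norm by the solution $\xi(x)$, with $\xi(0)=0$, of

$$\xi=x+\frac{2\kappa\xi^2}{1-2\kappa\xi}.$$

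At $x=1/(16\kappa)$, the right side maps $[0,1/(8\kappa)]$ into itself. Monotone iteration from zero gives $\xi(1/(16\kappa))\le1/(8\kappa)$.

Thus $c$ is majorised in Frobenius norm by $\kappa\xi/(1-2\kappa\xi)$. This series has nonnegative coefficients and no constant term, and its value at $x=1/(16\kappa)$ is at most $1/6$. □

#### 7.3.3. End of the proof

Let $c_{t,g}$ be the coordinate $g\in\Omega$ of $c_t$, and define

$$X=\sum_{t=1}^D\binom{m-1}t^{-1}\sum_{2\le k_1<\dots<k_t\le m}\ \sum_{g\in\Omega}\overline{A^1_g}\;c_{t,g}\big(\psi(A^{k_1})\otimes\dots\otimes\psi(A^{k_t})\big).$$

Since the slices are independent,

$$\mathbb E[\varphi_e(\tau)X]=F^{m-1}\big(H\,c(\eta(\tau))\big)_e=F^{m-1}h_e=\mathbb E\big[\varphi_e(\tau)\overline{A^1_{e_0}}\big].$$

By the description of $f_1$ in (14), we obtain $\mathbb E[f_1X]=\mathbb E[f_1\overline{A^1_{e_0}}]$.

The products of one variable $\overline{A^1_g}$ with coordinates of $\psi$ from distinct other slices are orthonormal. Using Lemma 8 and $\binom{m-1}t\ge((m-1)/D)^t$, we get

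$$\mathbb E|X|^2=\sum_{t=1}^D\binom{m-1}t^{-1}\|c_t\|_F^2\le\sum_{t\ge1}\Big(\frac{2^{16}D^5\lambda}{m-1}\Big)^t\le\frac{CD^5\lambda}m .$$

By the Cauchy–Schwarz inequality, (13) is at least

$$1-2\sqrt{\mathbb E|f_1|^2\,\mathbb E|X|^2}+\mathbb E|f_1|^2\ \ge\ 1-\mathbb E|X|^2 .$$

Since $\lambda/m=s/R+\Delta^2/(rR)$, this proves (5). □
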